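# Gromov hyperbolicity and finite convergence of the modified projection method for linearly conditioned equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the modified projection method for solvable, pseudomonotone, linearly conditioned equilibrium problems on Hadamard manifolds. The bifunction is convex and lower semicontinuous in its second variable and satisfies a Lipschitz-type condition. For strongly pseudomonotone problems, An, Nguyen and Thu bounded the number of iterations by a quadratic function of the initial distance to the solution. We first replace their bound by a logarithmic one. We then remove strong pseudomonotonicity when the feasible set is $\delta$-hyperbolic: a small constant step size, independent of the initial point, gives termination after a number of iterations at most linear in that distance. In the worst case over such problems, the step size and the iteration count are sharp up to absolute factors. Finally, we prove that a Hadamard manifold admits one constant step size that works for all these problems, with given Lipschitz-type and conditioning constants, if and only if it is Gromov hyperbolic.

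**Keywords** Equilibrium problems · Hadamard manifolds · Modified projection method · Linear conditioning · Finite convergence · Gromov hyperbolicity

**Mathematics Subject Classification** 49J40 · 65K15 · 90C33 · 53C23

## 1 Introduction

Equilibrium problems (EPs) in the sense of Blum and Oettli (1994) give a common formulation of minimization problems, variational inequalities and Nash games. A natural question about an iterative method for an EP is whether it reaches a solution after finitely many steps, and how many are needed. For the proximal point method in convex minimization, termination follows from sharp growth of the objective (Ferris 1991). The corresponding property of bifunctions, linear conditioning, is due to Moudafi (2007) and was developed by Nguyen et al. (2020). Related results for variational inequalities appear in Matsushita and Xu (2014) and Al-Homidan et al. (2017).

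The study of EPs on Hadamard manifolds began with Colao et al. (2012). In this setting, Nguyen (2021) proved finite termination of the proximal point method for weakly sharp variational inequalities. Sharma et al. (2025) obtained linear rates for strongly pseudomonotone EPs by methods that solve a regularized EP at each step. Després and Pischke (2026) treated strongly quasiconvex bifunctions on Hadamard spaces.

The work closest to ours is An et al. (2025), on the modified projection method, which solves only one convex program per step. Suppose that the bifunction is strongly pseudomonotone with modulus $\beta$, has Lipschitz-type constant $L$, and is linearly conditioned with modulus $\gamma$. Their Theorems 4.3 and 4.4 show that, for step sizes in $[a,b]\subset(0,2\beta/L^2)$, the method terminates within

$$1+\frac{2\beta(1+aL)^2R^2}{(2\beta-bL^2)a^2\gamma^2}\tag{1}$$

iterations, where $R$ is the initial distance to the solution. The admissible range of step sizes disappears as $\beta\to0$, and the estimate takes no advantage of negative curvature.

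Our purpose is to sharpen this theorem and to determine on which manifolds the dependence of the step size on $\beta$ can be removed. Under the same hypotheses, we first replace (1) by a bound proportional to $\ln(1+\beta R/\gamma)$. Our main result concerns $\delta$-hyperbolic feasible sets, which include all convex subsets of Hadamard manifolds with curvature bounded above by a negative constant. On such sets, strong pseudomonotonicity can be weakened to pseudomonotonicity and solvability, and the solution need not be unique. Every constant step size

$$\lambda\le\min\Big\{\frac1{6L},\frac{\gamma}{96L^2\delta}\Big\}$$

gives termination within $1+6R/(\lambda\gamma)$ iterations. In the Euclidean plane, by contrast, there is such a problem on which every step size rule needs at least $(LR/\gamma)^2$ iterations.

For $0\le\beta\le L$, we show that the worst-case threshold for constant step sizes on $\delta$-hyperbolic sets has order $\min\{1/L,(\beta+\gamma/\delta)/L^2\}$. We also prove a converse. If the manifold is not Gromov hyperbolic, then each constant step size fails on some strongly monotone problem with the prescribed $L$ and $\gamma$.

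Gromov hyperbolicity was used by Ohta (2022) to estimate one large proximal step for a Lipschitz convex function, by comparing the internal points of a triangle. We use the same geometric device. Our steps may be much shorter than $\delta$ and there is no objective function, so we apply it to blocks of iterates and average over overlapping blocks. The converse relies on a theorem of Wenger (2011) on asymptotic rank.

Section 2 collects the geometric tools and the assumptions. Section 3 contains the convergence theorems. Section 4 proves their sharpness and the converse, and Sect. 5 concludes.

## 2 Preliminaries

Let $\mathcal M$ be a finite-dimensional Hadamard manifold with distance $d$, and let $[x,y]$ be the geodesic segment from $x$ to $y$. Convexity always means geodesic convexity. The following facts can be found in Sakai (1996) and Bačák (2014).

The function $\frac12d^2(x,\cdot)$ is smooth. Its gradient at $z$ is $-\exp_z^{-1}x$, and its Hessian is bounded below by the metric. Moreover,

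$$d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le d^2(x,y).\tag{2}$$

Let $\mathcal C$ be nonempty, closed and convex, with metric projection $P_{\mathcal C}$. If $z\notin\mathcal C$ and $p=P_{\mathcal C}(z)$, then

$$d(x,\mathcal C)\ge d(z,\mathcal C)-\frac{\langle\exp_z^{-1}x,\exp_z^{-1}p\rangle}{d(z,\mathcal C)}\qquad\forall x\in\mathcal M.\tag{3}$$

Indeed, the convex function $d(\cdot,\mathcal C)$ has a subgradient at $z$. This subgradient must equal the gradient of $d(\cdot,p)$, which is smooth near $z$ and touches $d(\cdot,\mathcal C)$ from above at $z$.

The Gromov product is

$$(x|p)_z=\tfrac12\big(d(x,z)+d(z,p)-d(x,p)\big).$$

It lies between $0$ and $\min\{d(x,z),d(z,p)\}$.

**Definition 2.1** A convex set $\mathcal X\subset\mathcal M$ is *$\delta$-hyperbolic* if, for all $x,z,p\in\mathcal X$, the points of $[z,x]$ and $[z,p]$ at distance $(x|p)_z$ from $z$ are at most $\delta$ apart. It is *Gromov hyperbolic* if this holds for some $\delta\in[0,\infty)$.

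Up to the value of $\delta$, this is equivalent to the usual definition by slim triangles (Bridson and Haefliger 1999, Proposition III.H.1.17).

**Example 2.1** A bounded convex set is $\delta$-hyperbolic with $\delta$ equal to its diameter. If the sectional curvature of $\mathcal M$ is at most $-k^2$, where $k>0$, then $\mathcal M$ is $\delta$-hyperbolic with $\delta=(\ln3)/k$. To see this, note that in the comparison triangle the two points lie on the incircle, whose radius is at most $(\ln 3)/(2k)$. A manifold containing an isometric copy of the Euclidean plane is not Gromov hyperbolic.

Given points $q_j\in\mathcal M$ and finitely many weights $w_j\ge0$ with sum $1$, their *barycenter* is the unique minimizer of $F=\sum_jw_jd^2(\cdot,q_j)$.

**Proposition 2.1** (Sturm 2003) *The barycenter $z$ satisfies $F(y)\ge F(z)+d^2(y,z)$ for all $y\in\mathcal M$. If $z'$ is the barycenter of points $q_j'$ with the same weights, then $d(z,z')\le\sum_jw_jd(q_j,q_j')$.*

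The next result combines Corollary 1.3 and Proposition 3.1 of Wenger (2011), in the numbering of the arXiv version. They apply because Hadamard manifolds satisfy a quadratic isoperimetric inequality for curves.

**Proposition 2.2** *If $\mathcal M$ is not Gromov hyperbolic, then there are sets $Y_n\subset\mathcal M$ and numbers $\sigma_n\to\infty$ such that $(Y_n,d/\sigma_n)$ converges in the Gromov–Hausdorff sense to the closed unit ball of a normed space of dimension at least two.*

Let $\mathcal X\subset\mathcal M$ be nonempty, closed and convex, and let $f:\mathcal X\times\mathcal X\to\mathbb R$ satisfy $f(x,x)=0$ for all $x$. We consider the problem

$$\text{find }x^*\in\mathcal X\text{ such that }f(x^*,y)\ge0\quad\forall y\in\mathcal X,\tag{4}$$

and denote its solution set by $\mathcal X^*$.

**Definition 2.2** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

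(ii) *strongly pseudomonotone* with modulus $\beta>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$;

(iii) *strongly monotone* with modulus $\beta>0$ if $f(x,y)+f(y,x)\le-\beta d^2(x,y)$ for all $x,y\in\mathcal X$.

**Assumption (A):**

(A1) For every $x\in\mathcal X$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

(A2) There is $L>0$ such that the Lipschitz-type condition of Quoc and Muu (2012) holds:
$$f(x,z)\le f(x,y)+f(y,z)+Ld(x,y)d(y,z)\qquad\forall x,y,z\in\mathcal X.$$

(A3) The bifunction $f$ is pseudomonotone and $\mathcal X^*\ne\emptyset$.

The hypotheses of An et al. (2025, Theorem 4.4) imply (A), with solvability supplied by their Theorem 3.2. We shall use the following version of Minty's lemma.

**Lemma 2.1** *Under (A), we have $\mathcal X^*=\{p\in\mathcal X: f(x,p)\le0\ \forall x\in\mathcal X\}$. In particular, $\mathcal X^*$ is closed and convex.*

*Proof* Pseudomonotonicity gives the inclusion $\subset$. Let $p$ belong to the right-hand side, let $y\in\mathcal X$, and put $y_t=\exp_p(t\exp_p^{-1}y)$ for $0<t<1$. By (A1),
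$$0\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$
Then (A2) gives $0\le f(y_t,y)\le f(p,y)+Ltd^2(p,y)$. Letting $t\to0$ shows that $p\in\mathcal X^*$. The last assertion follows from (A1). □

Write $\rho(x)=d(x,\mathcal X^*)$. For $\beta,\gamma\ge0$, we consider the growth condition

$$-f(x,P_{\mathcal X^*}(x))\ge\rho(x)\,\psi(\rho(x))\quad\forall x\in\mathcal X,\qquad\text{where }\psi(r)=\max\{\gamma,\beta r\}.\tag{5}$$

For $\beta=0$ and $\gamma>0$, this is *linear conditioning* with modulus $\gamma$ (Moudafi 2007). A solvable strongly pseudomonotone problem with modulus $\beta$ has exactly one solution and satisfies (5) with $\gamma=0$. If it is also linearly conditioned, then (5) holds with both moduli.

## 3 Modified projection method: finite convergence

We study the method in the form given by An et al. (2025).

**Algorithm 3.1** Choose $x_0\in\mathcal X$ and step sizes $\lambda_k>0$. For $k=0,1,\dots$, set
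$$x_{k+1}=\operatorname{argmin}\Big\{\lambda_kf(x_k,y)+\tfrac12d^2(x_k,y):y\in\mathcal X\Big\}.$$

Assumption (A) is in force throughout this section. By (A1), the minimizer exists and is unique (Bačák 2014). If $x_k\in\mathcal X^*$, then $x_{k+1}=x_k$. We put
$$s_k=d(x_k,x_{k+1}),\qquad\rho_k=\rho(x_k),\qquad R=\rho_0,\qquad N=\inf\{k:x_k\in\mathcal X^*\}.$$

The first estimate in the next lemma is standard; compare the proof of Theorem 3.3 in An et al. (2025).

**Lemma 3.1** *For all $k$ and all $y\in\mathcal X$,*

$$\begin{aligned}\langle\exp^{-1}_{x_{k+1}}x_k,\exp^{-1}_{x_{k+1}}y\rangle&\le\lambda_k[f(x_k,y)-f(x_k,x_{k+1})]\\&\le\lambda_kf(x_{k+1},y)+\lambda_kLs_kd(x_{k+1},y).\end{aligned}\tag{6}$$

*If (5) holds and $x_{k+1}\notin\mathcal X^*$, then*

$$\rho_{k+1}+\lambda_k\psi(\rho_{k+1})\le\rho_k+\lambda_kLs_k.\tag{7}$$

*Proof* Let $y_t=\exp_{x_{k+1}}(t\exp^{-1}_{x_{k+1}}y)$ for $0<t<1$. The minimality of $x_{k+1}$ and (A1) give
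$$0\le t\lambda_k[f(x_k,y)-f(x_k,x_{k+1})]+\tfrac12[d^2(x_k,y_t)-d^2(x_k,x_{k+1})].$$
Dividing by $t$ and letting $t\to0$ yields the first inequality in (6). The second is (A2). To obtain (7), take $y=P_{\mathcal X^*}(x_{k+1})$ in (6), apply (5), and substitute in (3) with $z=x_{k+1}$ and $x=x_k$. □

### 3.1 A logarithmic bound for strongly pseudomonotone problems

Our first result holds on every Hadamard manifold and for the full range of step sizes in (1).

**Theorem 3.1** *Assume (A). Let $f$ be strongly pseudomonotone with modulus $\beta$ and linearly conditioned with modulus $\gamma$, and let $0<a\le\lambda_k\le b<2\beta/L^2$ for all $k$. Then*
$$N\le1+\min\Big\{\frac{R}{\omega\gamma},\ \frac{\ln(1+\beta R/\gamma)}{\ln(1+\omega\beta/2)}\Big\},\qquad\text{where }\omega=\frac{a}{1+aL}\Big(1-\frac{bL^2}{2\beta}\Big).$$

*Proof* Let $x^*$ be the solution, and fix $k$ with $r:=\rho_{k+1}>0$. Put
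$$\ell=\lambda_kL,\qquad\theta=1-\frac{bL^2}{2\beta},\qquad t=\frac{\lambda_k\psi(r)}{1+\ell}.$$
By (5) and (6),
$$\langle\exp^{-1}_{x_{k+1}}x_k,\exp^{-1}_{x_{k+1}}x^*\rangle\le-(1+\ell)tr+\ell s_kr.$$
The left-hand side is at least $-s_kr$, so $s_k\ge t$. The bound $\lambda_k\le b$ gives
$$\ell^2r\le2(1-\theta)\lambda_k\beta r\le2(1-\theta)(1+\ell)t.$$
Using (2), we obtain
$$\begin{aligned}\rho_k^2&\ge r^2+(s_k-\ell r)^2+2(1+\ell)tr-\ell^2r^2\\&\ge r^2+(s_k-\ell r)^2+2\theta(1+\ell)tr\\&=(r+\theta t)^2+(s_k-\ell r-\theta t)^2+2\theta t(s_k-\theta t)\\&\ge(r+\theta t)^2.\end{aligned}$$
Hence $\rho_k\ge\rho_{k+1}+\omega\psi(\rho_{k+1})$. Since $\psi(r)\ge\gamma$ and $\psi(r)\ge(\beta r+\gamma)/2$, it follows that
$$\rho_k\ge\rho_{k+1}+\omega\gamma,\qquad\beta\rho_k+\gamma\ge(1+\omega\beta/2)(\beta\rho_{k+1}+\gamma).$$
Thus every integer $0\le n<N$ satisfies $n\omega\gamma\le R$ and $(1+\omega\beta/2)^n\gamma\le\beta R+\gamma$. This proves the theorem. □

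### 3.2 Length estimates for the iterates

In the rest of this section, the step size is a constant $\lambda$, and $\ell=\lambda L$. Summing (7) leaves an error equal to $\ell$ times the length of the path of iterates. We now bound this length without using strong pseudomonotonicity.

**Lemma 3.2** *Let $p\in\mathcal X^*$ and $r_k=d(x_k,p)$. If $n\ge1$ and $4n\ell^2\le1$, then*
$$\max_{k\le n}r_k\le\sqrt2\,r_0,\qquad\sum_{k<n}s_k\le2\sqrt n\,r_0.$$

*Proof* By (2), (6) and $f(x_{k+1},p)\le0$,
$$r_k^2\ge r_{k+1}^2+s_k^2-2\ell s_kr_{k+1}\ge(1-2\ell^2)r_{k+1}^2+\tfrac12s_k^2.$$
Multiply by $(1-2\ell^2)^k$ and sum over $k<j$, where $j\le n$. Since $(1-2\ell^2)^n\ge1-2n\ell^2\ge\frac12$, we get
$$\tfrac12r_j^2+\tfrac14\sum_{k<j}s_k^2\le r_0^2.$$
This gives the first bound. The second follows by the Cauchy–Schwarz inequality. □

On a hyperbolic set, the length can be controlled for all $n$.

**Proposition 3.1** *If $\mathcal X$ is $\delta$-hyperbolic and $\ell\le1/6$, then*

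$$\ell\sum_{k<n}s_k\le2\rho_0+48\ell^2\delta n\qquad\forall n\ge1.\tag{8}$$

*Proof* Let $p=P_{\mathcal X^*}(x_0)$, $r_k=d(x_k,p)$ and $m=\lfloor1/(6\ell)\rfloor$. Then $m\ge1$ and $\frac1{12}\le m\ell\le\frac16$. Put $S_i=s_i+\dots+s_{i+m-1}$. We claim that

$$S_i\le\tfrac34ms_i+\tfrac12(r_i-r_{i+m})+\delta\qquad\forall i\ge0.\tag{9}$$

If $s_i=0$, the sequence is constant from index $i$ on, and (9) is clear. Suppose that $s_i>0$. Put $e=i+m$ and $t=(x_i|p)_{x_e}$, and let $y$ be the point of $[x_e,p]$ at distance $t$ from $x_e$. Then $t\le d(x_i,x_e)\le S_i$, and Definition 2.1 gives

$$d(x_i,y)\le d(x_i,x_e)-t+\delta\le\tfrac12(S_i+r_i-r_e)+\delta.\tag{10}$$

We next bound $d(x_i,y)$ from below. Since $f(x_e,x_e)=0$ and $f(x_e,p)\le0$, convexity gives $f(x_e,y)\le0$. Applying (A2) to the triples $(x_j,x_{j+1},y)$ for $i\le j<e$ and adding, we obtain

$$f(x_i,y)-f(x_i,x_{i+1})\le\sum_{j=i+1}^{e-1}f(x_j,x_{j+1})+L\sum_{j=i}^{e-1}s_jd(x_{j+1},y).\tag{11}$$

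Inequality (6) at index $j$, with test point $x_j$, shows that $\lambda f(x_j,x_{j+1})\le-s_j^2$. The triangle inequality gives
$$\sum_{j=i}^{e-1}s_jd(x_{j+1},y)\le\sum_{i\le j<j'<e}s_js_{j'}+tS_i\le\tfrac32S_i^2.$$
For the left-hand side of (11), we use (6), (2) and $d(x_{i+1},y)\ge|d(x_i,y)-s_i|$ to get
$$\lambda[f(x_i,y)-f(x_i,x_{i+1})]\ge\tfrac12[s_i^2+d^2(x_{i+1},y)-d^2(x_i,y)]\ge s_i^2-s_id(x_i,y).$$
Substituting these three estimates in (11) yields
$$s_id(x_i,y)\ge\sum_{j=i}^{e-1}s_j^2-\tfrac32\ell S_i^2\ge\Big(\frac1m-\frac{3\ell}2\Big)S_i^2\ge\frac{3S_i^2}{4m}.$$
Since $S_i^2\ge2ms_iS_i-m^2s_i^2$, we conclude that $d(x_i,y)\ge\frac32S_i-\frac34ms_i$. Together with (10), this proves (9).

Now sum (9) over $0\le i<n$. Each $s_k$ with $m\le k<n$ occurs in exactly $m$ of the sums $S_i$. Also, $\sum_{i<n}(r_i-r_{i+m})\le\sum_{i<m}r_i$. Therefore
$$m\sum_{k<n}s_k-m\sum_{k<m}s_k\le\frac{3m}4\sum_{k<n}s_k+\frac12\sum_{i<m}r_i+n\delta.$$
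As $4m\ell^2\le1$, Lemma 3.2 applies to the first $m$ steps and gives
$$\sum_{k<n}s_k\le(8\sqrt m+2\sqrt2)\rho_0+\frac{4n\delta}m.$$
Finally, $\ell(8\sqrt m+2\sqrt2)\le(8+2\sqrt2)/6<2$ and $1/m\le12\ell$. This proves (8). □

### 3.3 Finite convergence without strong pseudomonotonicity

We can now state the main convergence theorem.

**Theorem 3.2** *Assume (A) and (5) with $\beta,\gamma\ge0$. Let $\{x_k\}$ be generated by Algorithm 3.1 with a constant step size $0<\lambda\le1/(6L)$.*

*(i) If $\mathcal X$ is $\delta$-hyperbolic, $\gamma>0$ and $96\lambda L^2\delta\le\gamma$, then for every initial point*

$$N\le1+\frac{6R}{\lambda\gamma}.\tag{12}$$

*If in addition $\beta>0$, then*

$$N\le1+\frac{\ln(1+\beta R/\gamma)}{\ln(1+\lambda\beta/12)}.\tag{13}$$

*(ii) The conclusions of (i) hold without hyperbolicity if $\gamma>0$ and the initial point satisfies $16\lambda L^2R\le\gamma$.*

*(iii) If $\mathcal X$ is $\delta$-hyperbolic and $\beta>0$, with $\gamma=0$ allowed, then*
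$$\rho_n\le3\max\Big\{\Big(1+\frac{\lambda\beta}6\Big)^{-n}R,\ \frac{96\lambda L^2\delta}\beta\Big\}\qquad\forall n\ge0.$$

*Proof* Fix an integer $0\le n<N$. Summing (7) gives, for $0\le i\le n$,

$$\rho_n+\lambda\sum_{k=i+1}^n\psi(\rho_k)\le\rho_i+\ell\sum_{k=i}^{n-1}s_k.\tag{14}$$

Suppose that $\mathcal X$ is $\delta$-hyperbolic. Proposition 3.1, applied to the sequence starting at $x_i$, bounds the right-hand side by $3\rho_i+48\ell^2\delta(n-i)$. Hence

$$U_i:=\rho_n+\frac\lambda2\sum_{k=i+1}^n\psi(\rho_k)\le3\rho_i,\tag{15}$$

provided that $\psi(\rho_k)\ge96\lambda L^2\delta$ for all $i<k\le n$.

(i) Since $\psi\ge\gamma$, inequality (15) holds for every $i\le n$. Taking $i=0$ gives $n\lambda\gamma\le6R$, and (12) follows. For $1\le i\le n$, we have
$$U_{i-1}-U_i=\frac\lambda2\psi(\rho_i)\ge\frac\lambda4\Big(\frac\beta3U_i+\gamma\Big),$$
and therefore
$$\frac\beta3U_{i-1}+\gamma\ge\Big(1+\frac{\lambda\beta}{12}\Big)\Big(\frac\beta3U_i+\gamma\Big).$$
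As $U_0\le3R$ and $U_n\ge0$, we get $(1+\lambda\beta/12)^n\gamma\le\beta R+\gamma$. This proves (13).

(ii) Let $n_0=\lfloor1/(4\ell^2)\rfloor\ge1/(8\ell^2)$. If $n\le n_0$, Lemma 3.2 applied from $x_i$, with $p=P_{\mathcal X^*}(x_i)$, bounds the right-hand side of (14) by $2\rho_i$. Taking $i=0$ and using $\rho_n>0$, we obtain
$$n<\frac{2R}{\lambda\gamma}\le\frac1{8\ell^2}\le n_0.$$
Thus $n=n_0$ is impossible, and $N\le n_0$. Consequently, (15) holds for all $i\le n<N$, and the proof of (i) applies.

(iii) The estimate is trivial for $n\ge N$. For $n<N$, put $\bar\rho=96\lambda L^2\delta/\beta$. If $\rho_k\ge\bar\rho$ for all $1\le k\le n$, then (15) holds for all $i$ and gives $U_{i-1}\ge(1+\lambda\beta/6)U_i$. Hence $\rho_n=U_n\le3(1+\lambda\beta/6)^{-n}R$. Otherwise, let $i\le n$ be the largest index with $\rho_i<\bar\rho$. Then (15) holds for this $i$, so $\rho_n\le U_i\le3\bar\rho$. □

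**Remark 3.1** Let $f$ be as in Theorem 3.1 with $\beta\le L$, and let $\mathcal X$ be $\delta$-hyperbolic with $\gamma\ge16L\delta$. Then $\lambda=1/(6L)$ is admissible however small $\beta$ is. The coefficient of the logarithm in (13) has order $L/\beta$, whereas in Theorem 3.1 it has order at least $(L/\beta)^2$.

**Example 3.1** Let $\mathcal C\subset\mathcal X$ be nonempty, closed and convex. Let $w:\mathcal X\to[\gamma,\infty)$ be $L$-Lipschitz, where $\gamma>0$, and put
$$f(x,y)=w(x)[d(y,\mathcal C)-d(x,\mathcal C)].$$
Then
$$f(x,y)+f(y,z)-f(x,z)=[w(y)-w(x)][d(z,\mathcal C)-d(y,\mathcal C)].$$
It follows that (A) holds, $\mathcal X^*=\mathcal C$, and $f$ is linearly conditioned with modulus $\gamma$. If two distinct points of $\mathcal X$ are equidistant from $\mathcal C$, then $f$ is not strongly pseudomonotone. Theorem 3.2(i) still applies whenever $\mathcal X$ is Gromov hyperbolic.

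## 4 Sharpness of the estimates and necessity of hyperbolicity

### 4.1 Sharpness of the step size and the number of iterations

Our lower bounds use the classical rotation example for forward methods, with a norm added to make it linearly conditioned.

**Example 4.1** Identify $\mathbb R^2$ with $\mathbb C$. Let $\gamma>0$ and $A\in\mathbb C$, with $\operatorname{Re}A\ge\beta\ge0$ and $|A|\le L$. Let $\mathcal X=\{x:|x|\le\tau\}$, where $0<\tau\le\infty$. When $A$ is real, we also allow $\mathcal X=\mathbb R$, with $\tau=\infty$. Put
$$f(x,y)=\langle Ax,y-x\rangle+\gamma(|y|-|x|).$$
Direct computation gives
$$\begin{gathered}f(x,y)+f(y,x)=-(\operatorname{Re}A)|x-y|^2,\\ f(x,y)+f(y,z)-f(x,z)=\langle A(y-x),z-y\rangle,\\ -f(x,0)=(\operatorname{Re}A)|x|^2+\gamma|x|.\end{gathered}$$
Thus $\mathcal X^*=\{0\}$, conditions (A) and (5) hold, and $f$ is strongly monotone with modulus $\beta$ if $\beta>0$. The point $x_{k+1}$ minimizes $\frac12|y-(1-\lambda_kA)x_k|^2+\lambda_k\gamma|y|$ over $\mathcal X$, so

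$$|x_{k+1}|=\min\big\{\tau,\ \max\{0,\ |1-\lambda_kA||x_k|-\lambda_k\gamma\}\big\}.\tag{16}$$

Fix $L,\gamma,\delta>0$ and $0\le\beta\le L$. Let $\mathcal P$ be the class of problems (4), on $\delta$-hyperbolic closed convex subsets of Hadamard manifolds, that satisfy (A) with constant $L$ and are linearly conditioned with modulus $\gamma$. If $\beta>0$, we also require strong pseudomonotonicity with modulus $\beta$. Put
$$\Lambda=\min\Big\{\frac1L,\frac{\beta+\gamma/\delta}{L^2}\Big\},\qquad T=\frac1{\lambda\beta}\ln\Big(1+\frac{\beta R}\gamma\Big),$$
with $T=R/(\lambda\gamma)$ when $\beta=0$.

**Theorem 4.1** *Consider Algorithm 3.1 with a constant step size $\lambda>0$.*

*(i) If $\lambda\le\Lambda/97$, then $N\le1+13T$ for every problem in $\mathcal P$ and every initial point. For each $R>0$, some problem in $\mathcal P$ and some initial point at distance $R$ from its solution give $N\ge T/2$.*

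*(ii) If $\lambda\ge8\Lambda$, then for some problem in $\mathcal P$ and some initial point, the iterates stay bounded away from $\mathcal X^*$.*

*Proof* (i) We have $\lambda\le\beta/L^2$ or $96\lambda L^2\delta\le\gamma$, since otherwise $\beta+\gamma/\delta<97\lambda L^2$. In the first case, Theorem 3.1 applies with $a=b=\lambda$ and $\omega\ge\lambda/4$, and it implies (13). In the second case, Theorem 3.2(i) applies. Since $\lambda\beta\le1$, we have $\ln(1+\lambda\beta/12)\ge\lambda\beta/13$. The upper bound now follows from (13), or from (12) if $\beta=0$.

For the lower bound, take $\mathcal X=\mathbb R$ and $A=\beta$ in Example 4.1. The line is $0$-hyperbolic. If $\beta=0$, then (16) gives $N\ge R/(\lambda\gamma)$. If $\beta>0$, it gives
$$\beta|x_{k+1}|+\gamma\ge(1-\lambda\beta)(\beta|x_k|+\gamma).$$
Hence $\gamma\ge(1-\lambda\beta)^N(\beta R+\gamma)$. As $-\ln(1-\lambda\beta)\le2\lambda\beta$, we obtain $N\ge T/2$.

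(ii) If $\lambda>2/L$, take $\mathcal X=\mathbb R$, $A=L$ and $|x_0|=\lambda\gamma/(\lambda L-2)$. By (16), $|x_k|=|x_0|$ for all $k$.

Otherwise $8\Lambda\le\lambda\le2/L$, so $\Lambda=(\beta+\gamma/\delta)/L^2$ and $\gamma/\delta\le L/4$. Take the disc of radius $\tau=\delta/2$, which is $\delta$-hyperbolic, and let $A=\beta+\mathrm i\sqrt{L^2-\beta^2}$. With $g=\gamma/\tau\le L/2$, we have
$$\lambda(L^2-g^2)\ge6(\beta+\gamma/\delta)\ge2(\beta+g).$$
Therefore
$$|1-\lambda A|^2-(1+\lambda g)^2=\lambda[\lambda(L^2-g^2)-2(\beta+g)]\ge0.$$
By (16), $|x_0|=\tau$ implies $|x_k|=\tau$ for all $k$. □

**Remark 4.1** Take $\mathcal X=\mathbb C$ and $A=\mathrm iL$ in Example 4.1. For $r\ge\gamma/L$, the Cauchy–Schwarz inequality gives
$$\sqrt{r^2-\gamma^2/L^2}+\lambda_k\gamma\le r\sqrt{1+\lambda_k^2L^2}.$$
By (16), $|x_{k+1}|^2\ge|x_k|^2-\gamma^2/L^2$ for all $k$. Hence $N\ge(LR/\gamma)^2$ for every choice of step sizes, including adaptive ones.

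For $R\ge\gamma/L$, Theorem 3.2(ii) with $\lambda=\gamma/(16L^2R)$ gives $N\le1+96(LR/\gamma)^2$, which has the same order. In particular, the linear dependence on $R$ in Theorem 3.2(i) cannot be achieved by Algorithm 3.1 in the plane.

### 4.2 A characterization of Gromov hyperbolic Hadamard manifolds

To prove the converse, we need a version of Example 4.1 that works on almost flat discs. Let $\mathbb D$ be the closed unit disc in $\mathbb C$.

**Lemma 4.1** *Suppose that $\mathcal M$ is not Gromov hyperbolic. Then there are $\sigma_n\to\infty$, $\varepsilon_n\to0$ and maps $\iota_n:\mathbb D\to\mathcal M$ such that, with $d_n=d/\sigma_n$:*

*(i) $\big|d_n(\iota_n\xi,\iota_n\xi')-|\xi-\xi'|\big|\le\varepsilon_n$ for all $\xi,\xi'\in\mathbb D$;*

*(ii) the barycenter $z$ of any points $\iota_n\xi_j$ with weights $w_j$ satisfies $d_n\big(z,\iota_n(\sum_jw_j\xi_j)\big)\le\varepsilon_n$.*

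*Proof* For any quadrilateral in $\mathcal M$, the sum of the squared diagonals is at most the sum of the squared sides (Sturm 2003, Sect. 2). This inequality passes to the limit ball in Proposition 2.2. The limit norm therefore satisfies
$$\|u+v\|^2+\|u-v\|^2\le2\|u\|^2+2\|v\|^2.$$
Replacing $(u,v)$ by $(u+v,u-v)$ gives the reverse inequality, so the norm is Euclidean. Restricting to a two-dimensional disc, we obtain maps $\iota_n$ satisfying (i) with errors $e_n\to0$. We may assume that $e_n\le1$, so that corresponding squared distances differ by at most $5e_n$.

Let $q_j=\iota_n\xi_j$, $\bar\xi=\sum_jw_j\xi_j$ and $F=\sum_jw_jd_n^2(\cdot,q_j)$. Averaging the inequalities $F(q_k)\ge F(z)+d_n^2(q_k,z)$ with weights $w_k$ gives an upper bound for $F(z)$, whereas a comparison with the plane requires a lower bound. For this we use the tangent space at $z$, with the rescaled metric.

Put $v_j=\exp_z^{-1}q_j$ and $v=\exp_z^{-1}\iota_n\bar\xi$. Then $\sum_jw_jv_j=0$. By (2), $\|v_j-v\|\le d_n(q_j,\iota_n\bar\xi)$, and
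$$F(z)+d_n^2(z,\iota_n\bar\xi)=\sum_jw_j\|v_j-v\|^2\le F(\iota_n\bar\xi).$$
In particular, $d_n(z,\iota_n\bar\xi)\le3$. Thus $z$ stays in a bounded region, and we can obtain the lower bound by passing to a limit.

Suppose that (ii) fails for every null sequence $\varepsilon_n$. Along a subsequence, there are then finitely supported probability measures $\mu_n$ on $\mathbb D$, with means $\bar\xi_n$, such that the barycenters $z_n$ of their images satisfy $d_n(z_n,\iota_n\bar\xi_n)\ge\epsilon>0$. Take an ultralimit $(Y,d_\infty)$ of the pointed spaces $(\mathcal M,d_n,\iota_n0)$. It is a complete CAT(0) space (Bridson and Haefliger 1999, Corollary II.3.10). The maps $\iota_n$ induce an isometric embedding $\iota:\mathbb D\to Y$, whose image is closed and convex, and the points $z_n$ define a point $z_\infty\in Y$.

Let $\iota\zeta$ be the metric projection of $z_\infty$ onto $\iota(\mathbb D)$. Since this projection is nonexpansive, $d_\infty(z_\infty,\iota\xi)\ge|\zeta-\xi|$ for all $\xi\in\mathbb D$. By (i) and the compactness of $\mathbb D$, the convergence $d_n(z_n,\iota_n\xi)\to d_\infty(z_\infty,\iota\xi)$ along the ultrafilter is uniform in $\xi$. Writing $F_n$ for the function $F$ associated with $\mu_n$, we get, along the ultrafilter,
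$$F_n(z_n)\ge\int|\zeta-\xi|^2\,d\mu_n-o(1)\ge\int|\bar\xi_n-\xi|^2\,d\mu_n-o(1)\ge F_n(\iota_n\bar\xi_n)-o(1).$$
This contradicts $F_n(\iota_n\bar\xi_n)\ge F_n(z_n)+\epsilon^2$. Hence (i) and (ii) hold with a common null sequence $\varepsilon_n$. □

**Theorem 4.2** *Let $\mathcal M$ be a Hadamard manifold and let $L,\gamma>0$. Let $\mathcal Q$ be the class of problems (4) on closed convex subsets of $\mathcal M$ that satisfy (A) with constant $L$ and are linearly conditioned with modulus $\gamma$. The following are equivalent.*

*(i) $\mathcal M$ is Gromov hyperbolic.*

*(ii) There is a constant step size with which Algorithm 3.1 terminates for every problem in $\mathcal Q$ and every initial point.*

*(iii) There is a constant step size with which Algorithm 3.1 converges to the solution, from every initial point, for every problem in $\mathcal Q$ whose feasible set is a closed ball and whose bifunction is continuous and strongly monotone with some positive modulus.*

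*Proof* Theorem 3.2(i) shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $\mathcal M$ is not Gromov hyperbolic, and fix $\lambda>0$. We construct a problem as in (iii) on which this step size fails.

Put $\kappa=L/16$. Choose $\tau\in(0,\frac12]$ so small that, with $c=\kappa\tau$ and $W=1+4\lambda c$,
$$q:=\frac{\sqrt{1+\lambda^2\kappa^2}}{W}>1.$$
In Steps 1 and 2 we work in the rescaled Hadamard manifold $(\mathcal M,d_n)$ of Lemma 4.1, with $n$ large.

*Step 1: an antisymmetric bifunction.* Let $(\zeta_1,\dots,\zeta_4)=(1,\mathrm i,-1,-\mathrm i)$ and $p_j=\iota_n\zeta_j$. Let $x^*$ be the barycenter of the $p_j$ with equal weights, so that $d_n(x^*,\iota_n0)\le\varepsilon_n$. Set $\mathcal X=\{x:d_n(x,x^*)\le\tau\}$ and
$$h_j=\tfrac12[d_n^2(\cdot,p_j)-d_n^2(x^*,p_j)],\qquad u=\frac{h_3-h_1}2,\qquad v=\frac{h_4-h_2}2.$$
For large $n$, we have $d_n(\cdot,p_j)\le2$ on $\mathcal X$. Hence $h_j$, $u$ and $v$ are $2$-Lipschitz on $\mathcal X$, and $|u|,|v|\le2\tau$ there. With $\gamma_n=2\gamma/\sigma_n$, define
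$$\begin{aligned}g(x,y)={}&c\sum_{j=1}^4[h_j(y)-h_j(x)]+\kappa[u(x)v(y)-v(x)u(y)]\\&+\gamma_n[d_n(y,x^*)-d_n(x,x^*)].\end{aligned}$$
Then $g(y,x)=-g(x,y)$. Since $\sum_jh_j\ge0$ and $u(x^*)=v(x^*)=0$, we also have $g(x^*,y)\ge\gamma_nd_n(y,x^*)$.

Up to an additive constant, $g(x,\cdot)$ equals $\sum_jc_j(x)h_j+\gamma_nd_n(\cdot,x^*)$, where
$$c_1=c+\tfrac\kappa2v,\qquad c_2=c-\tfrac\kappa2u,\qquad c_3=c-\tfrac\kappa2v,\qquad c_4=c+\tfrac\kappa2u.$$
These coefficients are nonnegative on $\mathcal X$ and have sum $4c$. Thus $g(x,\cdot)$ is strongly convex with modulus $4c$.

Put $\pi=u+\mathrm iv$, viewed as a map into $\mathbb R^2$. It is $2\sqrt2$-Lipschitz on $\mathcal X$, and
$$g(x,y)+g(y,z)-g(x,z)=\kappa\det\big(\pi(y)-\pi(x),\pi(z)-\pi(y)\big).$$
Hence $g$ satisfies (A2) with constant $8\kappa=L/2$.

*Step 2: an invariant subset of the boundary.* Let $\eta_n=2\varepsilon_nW/(W-1)$ and
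$$\Sigma=\{x:d_n(x,x^*)=\tau\text{ and }d_n(x,\iota_n\xi)\le\eta_n\text{ for some }\xi\in\mathbb D\}.$$
Since $|d_n(x^*,\iota_n\tau)-\tau|\le2\varepsilon_n\le\eta_n$, the geodesic ray from $x^*$ through $\iota_n\tau$ meets $\Sigma$. So $\Sigma$ is nonempty. We show that, for large $n$, one step of Algorithm 3.1 for $g$ maps $\Sigma$ into itself.

Let $x\in\Sigma$, with corresponding point $\xi\in\mathbb D$. Lemma 4.1(i) gives
$$|\xi|=\tau+o(1),\qquad\pi(x)=\xi+o(1),$$
where, here and below, $o(1)$ is uniform in $x$ and $\xi$ as $n\to\infty$. Put
$$\Phi=\tfrac12d_n^2(x,\cdot)+\lambda\sum_jc_j(x)h_j.$$
For $\nu\ge0$, let $z_\nu$ minimize $\Phi+\frac\nu2d_n^2(\cdot,x^*)$ over $\mathcal M$. This point is the barycenter of $x,p_1,\dots,p_4,x^*$ with weights proportional to $1,\lambda c_1(x),\dots,\lambda c_4(x),\nu$. Since $\sum_jc_j(x)\zeta_j=-\mathrm i\kappa\pi(x)$, the corresponding convex combination of $\xi,\zeta_1,\dots,\zeta_4,0$ is
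$$\xi_\nu=\frac{\xi-\mathrm i\lambda\kappa\pi(x)}{W+\nu}\in\mathbb D.$$
Replace $x$ by $\iota_n\xi$ and $x^*$ by $\iota_n0$ in the barycenter. Proposition 2.1 and Lemma 4.1(ii) then give

$$d_n(z_\nu,\iota_n\xi_\nu)\le\frac{\eta_n}W+2\varepsilon_n=\eta_n\qquad\forall\nu\ge0.\tag{17}$$

In particular, $d_n(z_0,x^*)=q\tau+o(1)$. As $q>1$ and $\gamma_n\to0$, we can fix $n$ so large that, for every $x\in\Sigma$,

$$d_n(z_0,x^*)>\tau+\lambda\gamma_n.\tag{18}$$

The successor $z$ of $x$ minimizes $\Phi+\lambda\gamma_nd_n(\cdot,x^*)$ over $\mathcal X$. If $z$ were an interior point, then $\|\operatorname{grad}\Phi(z)\|\le\lambda\gamma_n$. The Hessian of $\Phi$ is bounded below by the metric, so this would give $d_n(z,z_0)\le\lambda\gamma_n$, contradicting (18). Hence $d_n(z,x^*)=\tau$.

By the Lagrange multiplier rule, $z$ is a critical point of $\Phi+\frac\nu2d_n^2(\cdot,x^*)$ for some $\nu\ge0$. This function is strongly convex, so $z=z_\nu$. By (17), $z\in\Sigma$.

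*Step 3: rescaling and strong monotonicity.* Return to the metric $d$ and put $G=\sigma_n^2g$. Algorithm 3.1 for $G$ and $d$ has the same iterates as for $g$ and $d_n$. The bifunction $G$ is antisymmetric, satisfies (A2) with constant $L/2$, and is strongly convex in its second variable with modulus $4c$. Moreover, $G(x^*,y)\ge2\gamma d(x^*,y)$.

For $0<\mu\le\min\{1/(4\lambda),L/4\}$, define the continuous bifunction
$$f(x,y)=(1-2\lambda\mu)G(x,y)-\mu d^2(x,y).$$
It is strongly monotone with modulus $2\mu$. It satisfies (A2) with constant $L/2+2\mu\le L$, because
$$d^2(x,y)+d^2(y,z)-d^2(x,z)\le2d(x,y)d(y,z).$$
The Hessians of $d^2(x,\cdot)$, for $x\in\mathcal X$, are uniformly bounded on the compact set $\mathcal X$. Hence (A1) holds for small $\mu$. Decreasing $\mu$ if necessary, we also have
$$f(x^*,y)\ge\gamma d(x^*,y)-\mu d^2(x^*,y)\ge0,\qquad-f(y,x^*)\ge\gamma d(y,x^*)\qquad\forall y\in\mathcal X.$$
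Thus $x^*$ is the unique solution, and the problem belongs to $\mathcal Q$. Finally,
$$\lambda f(x,y)+\tfrac12d^2(x,y)=(1-2\lambda\mu)\big[\lambda G(x,y)+\tfrac12d^2(x,y)\big],$$
so $f$ and $G$ generate the same iterates. If $x_0\in\Sigma$, then $d(x_k,x^*)=\sigma_n\tau$ for all $k$. Since $\lambda$ was arbitrary, (iii) fails. □

**Remark 4.2** Statement (ii) holds on hyperbolic space of every dimension. It fails on the manifold of positive definite matrices of order at least two with the affine-invariant metric, since the diagonal matrices form a flat.

## 5 Conclusions

Under Assumption (A) and linear conditioning, we have strengthened the finite convergence theorem of An et al. (2025) in two ways. For strongly pseudomonotone problems, the number of iterations is at most logarithmic in the initial distance. On Gromov hyperbolic feasible sets, pseudomonotonicity suffices, with a constant step size independent of the initial point. Gromov hyperbolic manifolds are exactly the Hadamard manifolds on which such a step size exists for all problems with given $L$ and $\gamma$.

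Our lower bounds concern the modified projection method only, and the absolute constants have not been optimized. Theorem 4.1 is a worst-case statement over all $\delta$-hyperbolic sets. It does not determine the best step size on a particular manifold, such as the hyperbolic plane.

## References

Al-Homidan S, Ansari QH, Nguyen LV (2017) Finite convergence analysis and weak sharp solutions for variational inequalities. Optim Lett 11:1647–1662

An NT, Nguyen LV, Thu NT (2025) Existence and solution methods for strongly pseudomonotone equilibrium problems on Hadamard manifolds. Comput Appl Math 44:301

Bačák M (2014) Convex analysis and optimization in Hadamard spaces. De Gruyter, Berlin

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

Bridson MR, Haefliger A (1999) Metric spaces of non-positive curvature. Springer, Berlin

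Colao V, López G, Marino G, Martín-Márquez V (2012) Equilibrium problems in Hadamard manifolds. J Math Anal Appl 388:61–77

Després LM, Pischke N (2026) On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563

Ferris MC (1991) Finite termination of the proximal point algorithm. Math Program 50:359–366

Matsushita S, Xu L (2014) On finite convergence of iterative methods for variational inequalities in Hilbert spaces. J Optim Theory Appl 161:701–715

Moudafi A (2007) On finite and strong convergence of a proximal method for equilibrium problems. Numer Funct Anal Optim 28:1347–1354

Nguyen LV (2021) Weak sharpness and finite termination for variational inequalities on Hadamard manifolds. Optimization 70:1443–1458

Nguyen LV, Ansari QH, Qin X (2020) Linear conditioning, weak sharpness and finite convergence for equilibrium problems. J Global Optim 77:405–424

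Ohta S (2022) Discrete-time gradient flows in Gromov hyperbolic spaces. arXiv:2205.03156

Quoc TD, Muu LD (2012) Iterative methods for solving monotone equilibrium problems via dual gap functions. Comput Optim Appl 51:709–728

Sakai T (1996) Riemannian geometry. American Mathematical Society, Providence

Sharma S, Gautam P, Reich S (2025) Regularized extragradient methods for solving equilibrium problems on Hadamard manifolds. arXiv:2506.22391

Sturm K-T (2003) Probability measures on metric spaces of nonpositive curvature. Contemp Math 338:357–390

Wenger S (2011) The asymptotic rank of metric spaces. Comment Math Helv 86:247–275; arXiv:math/0701212
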